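\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Robust Coresets for Continuous-and-Bounded Learning\\
with Any Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust coreset is a small weighted subset of $n$ data items that preserves the loss left after the $z$ costliest items are discarded. For Lipschitz losses on a bounded parameter ball, Wang, Guo and Ding constructed robust coresets that either have size at least $z/\eps$, or allow a relative error $\beta$ in the number of outliers and depend on a VC dimension. In this paper, we determine the optimal size. Suppose the ball has dimension $d$ and a natural condition number $\kappa$ is constant. Then $O\big(d\,(\frac{n}{(n-z)\eps^2})^{d/(d+2)}\big)$ items suffice, with no error in the number of outliers and no VC assumption. More generally, we give matching upper and lower bounds in terms of $d$, $\eps$, $\beta$, $\kappa$ and the fraction of outliers, with no logarithmic gap. The coreset is computed in polynomial time. It can also be extracted, for any $z$, from a fully-dynamic structure with $O(\log n)$ worst-case update time.
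\end{abstract}

\section{Introduction}

Large training sets are expensive to optimize over, and they often contain corrupted items. A \textbf{coreset} addresses the first problem by replacing the data with a small weighted subset. Trimming addresses the second by ignoring the $z$ largest losses. The two are hard to combine, because the ignored items change with the model. A \textbf{robust coreset}~\cite{FL11} has to preserve the trimmed loss of all models at once, up to a factor $1\pm\eps$ in the loss and a factor $1\pm\beta$ in the number of outliers.

Wang, Guo and Ding~\cite{WGD21} studied this question for \emph{continuous-and-bounded (CnB) learning}, where the losses are arbitrary Lipschitz functions and the model stays in a ball. They set aside about $z/\eps_0$ suspected outliers and build an ordinary coreset $C_{\mathtt{si}}$ for the other items. Here $\eps_0=\eps/(16\max\{1,\kappa\})$, and $\kappa$ compares the possible variation of a loss over the ball with the average inlier loss. For constant success probability, their main theorem gives the size
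\begin{equation}\label{eq:old}
|C_{\mathtt{si}}|+O\Big(\min\Big\{\frac{\mathtt{vcdim}}{\beta^2\eps^2},\ \frac{z}{\eps_0}\Big\}\Big),
\end{equation}
where $\mathtt{vcdim}$ is the VC dimension of the sublevel sets of the loss. For constant $\kappa$ and doubling dimension $d$, they obtain $|C_{\mathtt{si}}|=\tilde O(d\eps^{-2}\log n)$. Note that $\mathtt{vcdim}$ is not bounded in terms of $d$, and that for $\beta=0$ the bound gives no compression once $z\ge\eps_0n$.

Later bounds for general losses still grow with $z$. In, Li, Woodruff and Wu~\cite{ILWW25} add $O(\frac{\mathfrak Sz}{\eps}\log\frac{\mathfrak Sz}{\eps})$ items to an ordinary coreset, where $\mathfrak S$ bounds the total sensitivity of every subset (see also \cite[Section~7.3]{W26}). For clustering with unrestricted centers, $\Omega(z)$ items are necessary in the worst case, and near-tight bounds are now known~\cite{HJLW23,JL25,HJLW25,HLW26}. Fang, Huang and Yang~\cite{FHY25} removed the dependence on $z$ for the geometric median when $n\ge4z$, with size $\tilde O(\eps^{-2}\min\{\eps^{-2},d\})$, and for clustering under assumptions on the data. Their argument uses the range space of metric balls. To our knowledge, no bound independent of $z$ was known for general CnB problems with $\beta=0$.

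\subsection{Our Contributions}

We determine the \textbf{optimal size of a robust coreset for CnB learning}. Let $\lambda=z/(n-z)$ and $\gamma=\eps+\beta\lambda$, and define
\begin{equation}\label{eq:M}
\begin{gathered}
Q=\min\Big\{\Big(\frac{d\kappa}{\gamma^2}\Big)^{\frac d{d+1}},\Big(\frac{d\kappa^2}{\gamma^2}\Big)^{\frac d{d+2}}\Big\},\qquad
R=\Big(\frac{d\lambda\kappa^2}{\gamma^2}\Big)^{\frac d{d+2}},\qquad
A=\frac{d}{\beta\lambda}\Big(\frac1\beta+\frac1\gamma\Big),\\
M=A\ln\Big(1+\frac{Q+R}{A}\Big),\qquad\text{with } M=Q+R\text{ if }\beta\lambda=0 .
\end{gathered}
\end{equation}
The term $Q$ is present even without outliers. Our subject is the effect of the outliers: $R$ is their cost, and $A$ governs what is saved by allowing $\beta>0$.

Theorem~\ref{thm:main} constructs a robust coreset of size $O(1+\min\{M,(8\kappa/\gamma)^d\})$. Theorem~\ref{thm:lower} shows that $c\min\{M,(c\kappa/\gamma)^d\}$ items are necessary when $\gamma\le c$ and $n\ge M$. All constants are absolute. So the bounds differ only by a constant factor and by the constant in the base of the exponential term.

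For example, if $z\le n/2$ and $\kappa=O(1)$, then $O(d\eps^{-2d/(d+2)})$ items suffice with $\beta=0$, whereas (\ref{eq:old}) gives $\tilde O(d\eps^{-2}\log n)+O(z/\eps)$. For large $\kappa$, outliers are provably costly, and a small $\beta$ reduces the dependence on $\kappa$ exponentially. The optimal sizes for small $\eps$, $\kappa\ge1$ and $d\ge\log(\kappa/\eps)$ are as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$z=0$ & $z=n/2$, $\beta=0$ & $z=n/2$, $\beta=\eps$\\
\midrule
$\Theta(d\eps^{-2}\kappa)$ & $\Theta(d\eps^{-2}\kappa^2)$ & $\Theta(d\eps^{-2}\log(1+\kappa))$\\
\bottomrule
\end{tabular}
\end{center}
We also give a \textbf{fully-dynamic implementation} (Theorem~\ref{thm:dyn}). An update takes $O(\log n)$ time, and the stored structure does not depend on $z$.

\textbf{Techniques.} Our key idea is to keep the weight of the inliers \emph{exactly} right at each point of a coarse net of models. This confines the trimming threshold of the coreset to a short interval for every model, which removes the need for a range space. We then chain over truncated losses, while a rounding procedure maintains the exact constraints.

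Several tools come from earlier work. The dual formula for a trimmed sum is classical~\cite{RU00}. Huang, Li and Wu~\cite{HLW26} use it for robust clustering coresets, and they too absorb a sampling error into a negative term. Our rounding step is the Gaussian projection of Rothvoss~\cite{Rot17}, with slab constraints as in Lovett and Meka~\cite{LM15}. We analyze it by the divergence formula for projections~\cite{MW00}. Rounding that has both exact constraints and Bernstein-type tails was developed by Bansal~\cite{Ban19}. For untrimmed sums, it is well known that discrepancy and stratification can beat the rate $\eps^{-2}$; see \cite{KL19,SX21} and their references. Our lower bound combines anti-concentration with a VC argument, as in the small-ball method~\cite{KM15}.

\section{Preliminaries}\label{sec:pre}

Let $X$ be a finite data set with positive weights $w_X$ of total $n$. Theorem~\ref{thm:main} and its lemmas allow arbitrary weights; elsewhere all weights of $X$ are $1$. For a weighted set $Y$ and a function $g$, we write $w_Y(g)=\sum_xw_Y(x)g(x)$, and we identify a set with its indicator function. The number of items of $Y$ is $|Y|$. We write $a_+=\max\{a,0\}$, and $a\asymp b$ means equality up to absolute constant factors.

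The parameter space $\mathcal P$ is a metric space. Item $x$ has loss $f(\theta,x)\ge0$ at $\theta\in\mathcal P$, and $f^\theta=f(\theta,\cdot)$. For real $y\ge0$, the trimmed loss $f_y(\theta,Y)$ is the weighted loss left after the costliest $y$ units of weight are removed from $Y$. Items may be removed fractionally, and the value is $0$ if nothing is left. The next two definitions follow~\cite{WGD21}.

\begin{definition}[CnB learning]
An instance is CnB with parameters $(\alpha,\ell,\tilde\theta)$ if $\theta$ ranges over the ball $\B$ with center $\tilde\theta$ and radius $\ell$, and every $f(\cdot,x)$ is $\alpha$-Lipschitz.
\end{definition}

\begin{definition}[robust coreset]\label{def:rc}
Let $\eps\in(0,1)$, $\beta\in[0,1)$ and $0\le z<n$. A subset $C\subseteq X$ with non-negative weights is a $(\beta,\eps)$-robust coreset if for all $\theta\in\B$,
\[
(1-\eps)f_{(1+\beta)z}(\theta,X)\le f_z(\theta,C)\le(1+\eps)f_{(1-\beta)z}(\theta,X).
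\]
For $z=0$, we call $C$ an ordinary $\eps$-coreset.
\end{definition}

Throughout, $h=n-z$, $s=\beta z$, $\lambda=z/h$ and $\gamma=\eps+\beta\lambda$. If $s\ge h$, the empty set is a robust coreset. So we assume $\beta\lambda=s/h<1$, and then $\gamma<2$.

\textbf{Dimension.} We let $d\ge1$ be such that, for every $\rho\in(0,4]$, some set of at most $(4/\rho)^d$ points of $\B$ is within distance $\rho\ell$ of every point of $\B$. Such a set is called a $\rho\ell$-net. This holds if $\mathcal P$ has doubling dimension $d$, or is a $d$-dimensional normed space. For running times only, we assume that the net can be listed in time polynomial in $(4/\rho)^d$. We count real arithmetic operations, random draws and loss evaluations, and we treat convex quadratic programming as a polynomial-time primitive.

\textbf{Condition number.} We let $\kappa$ be any number with
\begin{equation}\label{eq:kappa}
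f_{z+s}(\theta,X)\ge h\alpha\ell/\kappa\qquad\text{for all }\theta\in\B .
\end{equation}
For $\beta=0$, the least such $\kappa$ is the one in the parameter $\eps_0$ of~\cite{WGD21}. For $\beta>0$, it refers to the smaller of the two trimmed losses in Definition~\ref{def:rc}. From now on, we rescale the losses and the metric so that
\[
\alpha=1,\qquad \ell=\kappa,\qquad f_{z+s}(\theta,X)\ge h .
\]

\textbf{Thresholds.} Let $\tau(\theta)=\min\{t: w_X(f^\theta\le t)\ge h\}$, and define $\tau^-(\theta)\le\tau(\theta)$ in the same way with $h-s$ in place of $h$. Both are $1$-Lipschitz. Let $\iota_\theta:X\to[0,1]$ indicate the inliers. It equals $1$ where $f^\theta<\tau(\theta)$ and $0$ where $f^\theta>\tau(\theta)$, and $w_X(\iota_\theta)=h$. For $Y$ of total weight $n$, put
\[
G_Y(\theta,t)=w_Y(\min\{f^\theta,t\})-zt=ht-w_Y\big((t-f^\theta)_+\big).
\]
Let $D(\theta,t)=w_X\big((1-\iota_\theta)(t-f^\theta)_+\big)\ge0$, which vanishes for $t\le\tau(\theta)$. Then
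\begin{equation}\label{eq:deficit}
G_X(\theta,t)=w_X(\iota_\theta\min\{f^\theta,t\})-D(\theta,t)\le f_z(\theta,X)-D(\theta,t),
\end{equation}
with equality at $t=\tau(\theta)$. The same argument applies to any weighted set and any number of outliers, and gives the dual formula
\begin{equation}\label{eq:dual}
f_z(\theta,Y)=\max_{t\ge0}G_Y(\theta,t).
\end{equation}

\textbf{Organization.} Section~\ref{sec:upper} presents the construction and its dynamic version. Section~\ref{sec:lower} presents the lower bound. All proofs that are deferred or sketched there are given in full in Section~\ref{sec:proofs}.

\section{Our Robust Coreset Construction}\label{sec:upper}

We begin with the case of few outliers in Section~\ref{sec:few}. The general construction is in Section~\ref{sec:frame}, and Section~\ref{sec:dyn} makes it dynamic.

\subsection{A Simple Construction for Few Outliers}\label{sec:few}

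The partition in~\cite{WGD21} has $(1+1/\eps_0)z$ suspected outliers, so it leaves some items for the ordinary coreset only if $\lambda<\eps_0$. In this whole range, the second term of (\ref{eq:old}) can be replaced by $1$.

\begin{proposition}\label{prop:few}
Suppose $z\ge1$ is an integer and $\lambda\le\eps/(8\kappa)$. Let $O$ consist of the $z$ costliest items at $\tilde\theta$, and let $C_{\mathtt{si}}$ be any ordinary $\frac\eps4$-coreset of $X\setminus O$. Adding one item of $O$ with weight $z$ to $C_{\mathtt{si}}$ gives a $(0,\eps)$-robust coreset $C$.
\end{proposition}
\begin{proof}
Let $\theta\in\B$. For $x\notin O$ and $o\in O$, we have $f(\theta,x)\le f(\theta,o)+2\kappa$. Both $Y=X$ and $Y=C$ have weight exactly $z$ on $O$, and so
\[
f_0(\theta,Y\setminus O)-2\kappa z\le f_z(\theta,Y)\le f_0(\theta,Y\setminus O).
\]
Also, $2\kappa z\le\eps h/4\le\frac\eps4f_z(\theta,X)$. Hence $1-\frac\eps2\le f_z(\theta,C)/f_z(\theta,X)\le(1+\frac\eps4)^2\le1+\eps$.
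\end{proof}

For larger $\lambda$, a single set $O$ need not serve all models, and we use a different method.

\subsection{The Rounding Framework for $(\beta,\eps)$-Robust Coreset}\label{sec:frame}

The first lemma shows that three linear constraints at a model $q$ control the trimming near $q$.

\begin{lemma}\label{lem:pin}
Suppose $w_C(g)=w_X(g)$ for $g\in\{1,\iota_q,\iota_qf^q\}$, and let $\theta$ be within distance $r$ of $q$. Then
(i) $|f_z(\theta,C)-f_z(\theta,X)|\le2rh$, and
(ii) $f_z(\theta,C)=G_C(\theta,t)$ for some $t\ge0$ with $|t-\tau(q)|\le r$.
\end{lemma}
\begin{proof}
The function $\iota_q$ selects the cheapest $h$ units of weight at $q$ in both $X$ and $C$. So $f_z(q,C)=f_z(q,X)$. Both trimmed losses are $h$-Lipschitz, which gives (i). The right derivative of $G_C(\theta,\cdot)$ is $h-w_C(f^\theta\le t)$. Since $w_C(f^q<\tau(q))\le h\le w_C(f^q\le\tau(q))$, the derivative is non-negative for $t<\tau(q)-r$ and non-positive for $t\ge\tau(q)+r$. With (\ref{eq:dual}), this gives (ii).
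\end{proof}

The second lemma sparsifies $X$ subject to such constraints. Fix $m\ge1$. A \emph{test} is a pair $(g,u)$ with $g:X\to\mathbb R$ and $u\ge1$. Its tolerance is
\[
E(g,u)=\sqrt{\tfrac nm\,u\,w_X(g^2)}+\tfrac nm\,u\,\|g\|_\infty ,
\]
and $C$ \emph{passes} it if $|w_C(g)-w_X(g)|\le240E(g,u)$.

\begin{lemma}[rounding]\label{lem:round}
Let $V$ be a linear space of functions on $X$ containing the constants, and let $\mathcal T$ be a finite list of tests. In polynomial time, one can draw a random weighted subset $C\subseteq X$ such that:
\begin{enumerate}
\item[(a)] $w_C(g)=w_X(g)$ for all $g\in V$, and $C$ passes every test in $\mathcal T$;
\item[(b)] $C$ passes any other fixed test $(g,u)$ with probability at least $1-2e^{-u}$;
\item[(c)] $\E|C|=O\big(m+\dim V+\sum_{(g,u)\in\mathcal T}e^{-u}\big)$.
\end{enumerate}
\end{lemma}
The proof is in Section~\ref{app:round}. We now choose $V$ and $\mathcal T$. Let $r=4\kappa m^{-1/d}$ and $r_j=2^{-j}r$. For $j\ge0$, let $\mathcal N_j$ be an $r_j$-net of $\B$ with at most $m2^{dj}$ points. For $t\ge0$, define
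\[
\psi_{\theta,t}=\begin{cases}\min\{f^\theta,t\}&\text{if }z\le h,\\ (t-f^\theta)_+&\text{if }z>h.\end{cases}
\]
In both cases, $0\le\psi_{\theta,t}\le t$, and $\psi_{\theta,t}$ is $1$-Lipschitz in each of $\theta$ and $t$. If $C$ has total weight $n$, then
\begin{equation}\label{eq:Gpsi}
|G_C(\theta,t)-G_X(\theta,t)|=|w_C(\psi_{\theta,t})-w_X(\psi_{\theta,t})| .
\end{equation}
We call a pair $(\theta,t)\in\B\times[0,\infty)$, and its function $\psi_{\theta,t}$, \emph{relevant} if $|t-\tau(\theta)|\le2r$ or $t=\tau^-(\theta)$.

Let $\mathcal F_j$ list the functions $\psi_{q,t}$ with $q\in\mathcal N_j$, where $t=\tau^-(q)$ or $t=(\tau(q)+kr_j)_+$ for an integer $k$ with $|k|\le2^{j+1}$. These functions are relevant, and $|\mathcal F_j|\le6m4^{dj}$. Because $\tau$ and $\tau^-$ are $1$-Lipschitz, every relevant function is within $3r_j$ of a member of $\mathcal F_j$ in the supremum norm. For $j\ge1$ and $\phi\in\mathcal F_j$, let the \emph{parent} $\phi'$ be a nearest member of $\mathcal F_{j-1}$. The \emph{level-$j$ test} of $\phi$ is
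\[
\Big((\phi-7r_j)_+-(\phi'-7r_{j-1})_+,\ \ 3dj\Big).
\]
Given a failure probability $\eta\in(0,1)$, \textbf{the construction} is as follows.

\begin{quote}\em
If $m\ge|X|$, return $X$. Otherwise, let $V$ be spanned by the constant $1$, by $\iota_q$ and $\iota_qf^q$ for $q\in\mathcal N_0$, and by $(\phi-7r)_+$ for $\phi\in\mathcal F_0$. Let $\mathcal T$ contain the tests of the levels $1\le j\le\frac1d\ln\frac{40m}\eta$. Draw $C$ by Lemma~\ref{lem:round}, and repeat until $|C|$ is at most twice the bound in (c).
\end{quote}

\begin{theorem}\label{thm:main}
Consider a CnB instance $(X,z)$ with dimension $d$ and condition number $\kappa$, and let $M$ be as in (\ref{eq:M}). For a suitable $m$, the construction returns a set of size
\[
O\Big(1+\min\big\{M,\ (8\kappa/\gamma)^d\big\}\Big)
\]
which is a $(\beta,\eps)$-robust coreset with probability at least $1-\eta$. The hidden constant is absolute, and the expected running time is polynomial in $|X|$ and $1/\eta$. In particular, for $\beta=0$ the size is
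$O\big(1+Q+(\frac{z}{n-z}\cdot\frac{d\kappa^2}{\eps^2})^{d/(d+2)}\big)$.
\end{theorem}

\begin{proof}[Proof (sketch)]
By Lemma~\ref{lem:pin}, we only have to compare $G_C$ with $G_X$ at relevant pairs. A relevant function is approximated by a member of $V$ plus one test function per level. Owing to the shifts by $7r_j$, each of these test functions vanishes wherever the relevant function is small. If $z\le h$, this bounds the variance in terms of $z$ and the inlier loss. If $z>h$, it bounds the variance in terms of $h$ and $D(\theta,t)$, and the latter part is absorbed by the term $-D(\theta,t)$ in (\ref{eq:deficit}). Finally, changing the number of outliers by $s$ changes $G_X$ by $st$, which pays for large thresholds. See Section~\ref{app:main} for the full proof.
\end{proof}

\subsection{The Fully-Dynamic Implementation}\label{sec:dyn}

As in~\cite{WGD21}, the ball stays fixed, and the items are kept sorted by the key $f(\tilde\theta,x)$. We use one balanced search tree, in which each node stores the number of keys in its subtree and their sum. When a coreset is requested, we draw a stratified sample from the tree and compress it by Theorem~\ref{thm:main}.

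\begin{theorem}\label{thm:dyn}
The tree uses $O(n)$ space. An insertion or deletion takes one loss evaluation and $O(\log n)$ worst-case time. Suppose a request specifies $z,\beta,\eps,\eta$, with $z$ and $\beta z$ integers, and a value $\kappa$ satisfying (\ref{eq:kappa}). Let
\[
N=\Theta\Big(\big\lceil(1+\lambda)\kappa/\eps\big\rceil^2\big(d+\log\tfrac1\eta\big)\Big).
\]
In expected time $O(N\log n)+\mathrm{poly}(N,1/\eta)$, we obtain a set of size $O(1+M)$ which is a $(\beta,\eps)$-robust coreset with probability at least $1-\eta$.
\end{theorem}

The proof is in Section~\ref{app:dyn}. The structure of~\cite{WGD21} keeps an explicit coreset, and its time for changing $z$ by $\Delta z$ grows linearly with $\Delta z/\eps$. Ours produces the coreset on request, and changing $z$ requires no update. The tree is deterministic, so the guarantee also holds when updates depend on earlier outputs.

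\section{Lower Bound for Continuous-and-Bounded Learning Problems}\label{sec:lower}

We now show that every term of (\ref{eq:M}), including the logarithm, is needed. The coreset may have arbitrary non-negative weights, and their total need not be $n$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\mathcal P$ be any normed space of dimension $d\ge1$. Let $\kappa>0$, $\eps$, $\beta$ and the integers $0\le z<n$ satisfy $\gamma\le c$ and $n\ge M$. Then there is a CnB instance with $n$ items that satisfies (\ref{eq:kappa}) and whose $(\beta,\eps)$-robust coresets all have size at least
\[
c\min\big\{M,\ (c\kappa/\gamma)^d\big\}.
\]
\end{theorem}

\begin{proof}[Proof (sketch)]
We place many separated models in the ball. At each one, we raise the losses of a subset that contains at least $z$ items. Trimming removes $z$ units of this subset, so the coreset must estimate the excess, and hence the weight of the subset, accurately. We then choose the subsets so that every sparse weighting fails on one of them. See Section~\ref{app:lower} for the full proof.
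\end{proof}

\section{Conclusion}

We have determined the worst-case size of robust coresets for CnB learning. It depends on the outliers only through their fraction. The lower bound concerns the class of all Lipschitz losses, so a particular objective may admit smaller coresets. Two natural questions remain: whether the optimal size can be reached in near-linear time for all parameters, and how much it decreases for smooth losses.

\appendix
\section{Omitted Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

We discard tests with $g=0$. Let $B=n/m$, $B_i=(3/4)^iB$ and $i_0=\lceil\log_{8/5}|X|\rceil$. Starting from $w_{i_0}=w_X$, we obtain $w_i$ from $w_{i+1}$ for $i=i_0-1,\dots,0$ as follows. Let $\Lambda=\{x:0<w_{i+1}(x)\le B_i\}$. Let $\mathcal K$ be the symmetric polytope of all $y\in[-1,1]^\Lambda$ with
\[
\langle y,w_{i+1}g\rangle=0\quad(g\in V),\qquad
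|\langle y,w_{i+1}g\rangle|\le32\,(3/4)^{i/2}E(g,u)\quad((g,u)\in\mathcal T),
\]
where the inner products are over $\Lambda$. Draw a standard Gaussian vector $\xi\in\mathbb R^\Lambda$, and let $y$ be the Euclidean projection of $4\xi$ onto $\mathcal K$. Set $w_i=(1+y)w_{i+1}$ on $\Lambda$ and $w_i=w_{i+1}$ elsewhere. The output is the support of $w_0$, with weights $w_0$. Part (a) holds because $32\sum_{i\ge0}(3/4)^{i/2}<240$.

\textbf{Concentration.} A centered $L$-Lipschitz function $\varphi$ of $\xi$ satisfies $\E e^{\varphi}\le e^{L^2/2}$ \cite[Theorem~5.5]{BLM13}. The map $\xi\mapsto y$ is odd and $4$-Lipschitz. Hence, for every $g$,
\begin{equation}\label{eq:step}
\E\big[e^{w_i(g)-w_{i+1}(g)}\mid w_{i+1}\big]\le\exp\big(8B_i\,w_{i+1}(g^2)\big).
\end{equation}
Thus $\E e^{w_i(g)}\le\E e^{w_{i+1}(g+8B_ig^2)}$. Suppose $\|g\|_\infty\le1/(128B)$, and iterate this inequality. As long as the iterates are pointwise at most $2|g|$ in absolute value, the total amount added to $g$ is at most $32g^2\sum_iB_i\le128Bg^2\le|g|$. By induction they always are, and so for every $i$,
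\begin{equation}\label{eq:mgf}
\E e^{w_i(g)}\le\exp\big(w_X(g)+128B\,w_X(g^2)\big).
\end{equation}
We use the following form of the Chernoff bound. If $\E e^{\sigma Y}\le e^{\sigma^2v}$ for all $|\sigma|\le1/b$, then
\begin{equation}\label{eq:chernoff}
\Pr\big[|Y|\ge2\sqrt{uv}+bu\big]\le2e^{-u};
\end{equation}
this follows by taking $|\sigma|=\min\{\sqrt{u/v},1/b\}$. By (\ref{eq:mgf}), it applies to $Y=w_0(g)-w_X(g)$ for any $g\ne0$, with $v=128Bw_X(g^2)$ and $b=128B\|g\|_\infty$. This proves (b).

Next, let $Y=w_i(g)-w_{i+1}(g)$. Apply (\ref{eq:step}) to $\sigma g$, and then (\ref{eq:mgf}) to $8B_i\sigma^2g^2$. This gives $\E e^{\sigma Y}\le\exp(16B_i\sigma^2w_X(g^2))$ for $|\sigma|\le1/(32\sqrt{BB_i}\,\|g\|_\infty)$. By (\ref{eq:chernoff}), the constraint of a test $(g,u)\in\mathcal T$ is tight in round $i$ with probability at most $2e^{-u}$.

\textbf{Size.} Condition on $w_{i+1}$, and let $k$ be the dimension of the smallest face of $\mathcal K$ containing $y$. Projection onto a polytope is piecewise affine. Almost everywhere, its Jacobian is the orthogonal projection onto the direction space of that face. So $\xi\mapsto y$ has divergence $4k$, and Gaussian integration by parts gives
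\[
4\,\E k=\E\langle\xi,y\rangle\le\E\|\xi\|_1\le|\Lambda| .
\]
The constraints that are tight at $y$ have rank $|\Lambda|-k$. If $k'$ test constraints are tight, then at least $|\Lambda|-k-\dim V-k'$ coordinates of $y$ equal $\pm1$. By symmetry, in expectation half of the coordinates equal to $\pm1$ are $-1$, and those items leave the support.

The total weight is always $n$, so at most $n/B_i=m(4/3)^i$ items of the support lie outside $\Lambda$. Let $n_i$ be the expected support size of $w_i$. Taking full expectations, we get
\[
n_i\le\tfrac58n_{i+1}+\tfrac38m(4/3)^i+\tfrac12\dim V+\sum_{(g,u)\in\mathcal T}e^{-u}.
\]
Since $(5/8)^{i_0}|X|\le1$ and $\frac58\cdot\frac43<1$, unrolling this recurrence proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first describe $M$ as an approximate fixed point. Let $t_0=\gamma/(\beta\lambda)\ge1$, with $t_0=\infty$ if $\beta\lambda=0$. Note that $s=\gamma h/t_0$. For any $r>0$, put
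\begin{equation}\label{eq:Psi}
H(r)=\frac d{\gamma^2}\big(\lambda r^2+\min\{r,r^2\}\big),\quad
\bar r=\min\{r,t_0\},\quad L=1+\ln\frac r{\bar r},\quad \Psi(r)=L\,H(\bar r).
\end{equation}

\begin{lemma}\label{lem:fix}
The function $\Psi$ is increasing, $\Psi(4r)\asymp\Psi(r)$, and $\Psi(\kappa M^{-1/d})\asymp M$.
\end{lemma}
\begin{proof}
For $k\ge1$, we have $kH(r)\le H(kr)\le k^2H(r)$, and the first two claims follow. Let $Q_1,Q_2$ be the two terms in the definition of $Q$, and let $\Phi=Q+R$. Then
\[
\frac{H(\kappa\Phi^{-1/d})}{\Phi}=\Big(\frac R\Phi\Big)^{1+\frac2d}+\min\Big\{\Big(\frac{Q_1}\Phi\Big)^{1+\frac1d},\Big(\frac{Q_2}\Phi\Big)^{1+\frac2d}\Big\}\in\Big[\frac18,1\Big].
\]
If $\beta\lambda=0$, this is the third claim. Otherwise, $A=H(t_0)$ and $M=J(\Phi)$, where $J(x)=A\ln(1+x/A)$. For $r\le t_0$ we have $H(r)\le A$, and for $r>t_0$ we have $r/t_0\le H(r)/A\le(r/t_0)^2$. In both cases, $\Psi(r)\asymp J(H(r))$. Since $1\le\Phi/M\le1+\Phi/A$,
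\[
\Phi/8\le H(\kappa M^{-1/d})\le\Phi(1+\Phi/A)^2 .
\]
The value of $J$ is at least $M/8$ at the left end, by concavity, and at most $3M$ at the right end.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose $w_C=w_X$ on $V$, and $C$ passes the tests of all levels $j\ge1$. Let $\psi=\psi_{\theta,t}$ be relevant, and let $a>0$ satisfy $\min\{r,t\}\le a\le r$. Put $\mu=w_X(\min\{\psi,r\})$ and $b=\frac{nd}m\,a\,(1+\ln\frac ra)$. Then, for an absolute constant $c_0$,
\[
|w_C(\psi)-w_X(\psi)|\le c_0\big(\sqrt{b\mu}+b\big).
\]
\end{lemma}
\begin{proof}
Fix $k$, choose $\phi_k\in\mathcal F_k$ within $3r_k$ of $\psi$, and let $\phi_{j-1}$ be the parent of $\phi_j$ for $j=k,\dots,1$. Then $\|\psi-\phi_j\|_\infty\le3(r_j+\dots+r_k)\le6r_j$. The functions $\chi_j=(\phi_j-7r_j)_+$ therefore satisfy
\[
(\psi-13r_j)_+\le\chi_j\le(\psi-r_j)_+ .
\]
So the test function $g_j=\chi_j-\chi_{j-1}$ has $|g_j|\le26r_j$, and it vanishes wherever $\psi\le r_j$. Consequently,
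\[
w_X(g_j^2)\le26^2r_j^2\,w_X(\psi>r_j)\le26^2r_j\mu .
\]
Since $\psi\le t$ and $r_j<r$ for $j\ge1$, we also have $g_j=0$ unless $r_j<a$. The first $j$ with $r_j<a$ is at most $1+\log_2(r/a)$. As $\chi_0\in V$ and the $r_j$ decay geometrically,
\[
|w_C(\chi_k)-w_X(\chi_k)|\le O(1)\sum_{j:\,r_j<a}\Big(\sqrt{\tfrac{nd}m\,jr_j\,\mu}+\tfrac{nd}m\,jr_j\Big)=O\big(\sqrt{b\mu}+b\big).
\]
The bound does not depend on $k$, and $\|\chi_k-\psi\|_\infty\le13r_k\to0$.
\end{proof}

\begin{lemma}\label{lem:key}
There is an absolute constant $K$ with the following property. Let $C$ be as in Lemma~\ref{lem:chain}, and suppose $r>\gamma/2$ and $m\ge K\Psi(r)$. Then for every relevant $(\theta,t)$, with $F=f_{z+s}(\theta,X)$ and $D=D(\theta,t)$,
\[
|G_C(\theta,t)-G_X(\theta,t)|\le\tfrac12(\gamma F+st+D).
\]
\end{lemma}
\begin{proof}
Let $y=1+t/t_0$ and $U=F+hy$. We apply Lemma~\ref{lem:chain} with $a=\min\{r,\max\{t,t_0\}\}$. We have $\bar r\le a\le\bar ry$, and $\min\{a,1\}=\min\{\bar r,1\}$ because $t_0\ge1$. Also, $\min\{\psi,r\}\le a$ and $b\le\frac{ndL}m\bar ry$.

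We consider two cases. \textbf{(1)} If $z\le h$, then $n\le2h$ and $\psi\le f^\theta$. The weight $z+s\le2z$ that is discarded in $F$ contributes at most $2za$ to $\mu$. The remaining weight contributes at most $\min\{ha,F\}\le F\min\{a,1\}$. \textbf{(2)} If $z>h$, then $n\le2\lambda h$. Splitting the weight according to $\iota_\theta$ gives $\mu\le ha+D$. In both cases,
\[
n\mu\le nD+4h^2\lambda\bar ry+2hF\min\{\bar r,1\}.
\]
Multiplying by $b/n$, we obtain
\[
b\mu\le bD+\frac{4dL}m\,U^2\big(\lambda\bar r^2+\min\{\bar r,\bar r^2\}\big)\le bD+\frac{4(\gamma U)^2}K .
\]
Next, $\min\{\bar r,1\}\ge\gamma/2$, so $H(\bar r)\ge d(1+\lambda)\bar r/(2\gamma)$. Since $n=(1+\lambda)h$, this gives $b\le2\gamma hy\,\Psi(r)/m\le2\gamma U/K$. Using $c_0\sqrt{bD}\le D/2+c_0^2b/2$, we conclude that for large $K$,
\[
c_0\big(\sqrt{b\mu}+b\big)\le\frac D2+\Big(\frac{2c_0}{\sqrt K}+\frac{c_0^2+2c_0}K\Big)\gamma U\le\frac D2+\frac{\gamma U}4 .
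\]
Finally, $\gamma U=\gamma F+\gamma h+st\le2\gamma F+st$. The lemma follows from (\ref{eq:Gpsi}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $m=\max\{1,\min\{K'M,(8\kappa/\gamma)^d\}\}$ for a large absolute constant $K'$. If $r>\gamma/2$, then $m<(8\kappa/\gamma)^d$, and so $m\ge K'M$. In that case $r\le4\kappa M^{-1/d}$, and Lemma~\ref{lem:fix} gives $\Psi(r)=O(M)$. Thus $m\ge K\Psi(r)$ whenever $r>\gamma/2$.

\textbf{Size, probability and time.} We may assume $m<|X|$. We have $\dim V\le8m+1$. The sum of $e^{-u}$ over the tests of level $j$ is at most $6m4^{dj}e^{-3dj}\le6me^{-dj}$. Hence $|C|=O(m)$, and by Markov's inequality each draw is accepted with probability at least $1/2$. By Lemma~\ref{lem:round}(b), a draw fails a test of some level outside $\mathcal T$ with probability at most
\[
\sum_{j>\frac1d\ln(40m/\eta)}12me^{-dj}\le\eta/2 .
\]
So the accepted draw passes the tests of all levels with probability at least $1-\eta$, and we assume that it does. The nets and tests that the algorithm lists have total size $\mathrm{poly}(m/\eta)$, which gives the running time.

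\textbf{Quality.} Fix $\theta\in\B$, and let $F=f_{z+s}(\theta,X)$ and $F^+=f_{z-s}(\theta,X)$. Weight retained in $F$ has loss at most $\tau^-(\theta)$, and all other weight has loss at least $\tau^-(\theta)$. Therefore
\begin{equation}\label{eq:gap}
s\tau^-(\theta)\ge\beta\lambda F,\qquad F+\beta\lambda F\le f_z(\theta,X)\le F^+-\beta\lambda F .
\end{equation}
Choose $q\in\mathcal N_0$ within distance $r$ of $\theta$. If $r\le\gamma/2$, then Lemma~\ref{lem:pin}(i) gives $|f_z(\theta,C)-f_z(\theta,X)|\le\gamma h\le\eps F+\beta\lambda F$. Together with (\ref{eq:gap}), this proves both inequalities of Definition~\ref{def:rc}. So suppose $r>\gamma/2$.

For the upper bound, Lemma~\ref{lem:pin}(ii) gives $t\ge0$ with $f_z(\theta,C)=G_C(\theta,t)$ and $|t-\tau(\theta)|\le2r$. The dual formula with $z-s$ outliers gives $G_X(\theta,t)\le F^+-st$. By (\ref{eq:deficit}) and (\ref{eq:gap}), we also have $G_X(\theta,t)\le F^+-\beta\lambda F-D$. Averaging these two bounds and applying Lemma~\ref{lem:key},
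\[
f_z(\theta,C)\le F^+-\tfrac12(st+\beta\lambda F+D)+\tfrac12(\gamma F+st+D)=F^++\tfrac\eps2F\le(1+\eps)F^+ .
\]
For the lower bound, take $t=\tau^-(\theta)$. Then $D=0$ and $G_X(\theta,t)=F+st$. By (\ref{eq:dual}), Lemma~\ref{lem:key} and (\ref{eq:gap}),
\[
f_z(\theta,C)\ge G_C(\theta,t)\ge F+\tfrac12st-\tfrac12\gamma F\ge(1-\eps)F .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

The space and update bounds are those of an augmented balanced search tree. For a request, we cut the sorted order after the ranks $h-s$ and $h+s$, which gives at most three non-empty strata. In each stratum $P$, we draw $N$ independent random probability measures, each with expectation equal to the uniform measure on $P$. We use the two-point decomposition familiar from the Skorokhod embedding.

Write $a_x=f(\tilde\theta,x)$, and let $\bar a$ be the mean key of $P$. If all keys of $P$ are equal, we draw one uniform item. Otherwise, let $P_-=\{x\in P:a_x\le\bar a\}$ and $P_+=P\setminus P_-$, and put
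\[
Z=\sum_{x'\in P_+}(a_{x'}-\bar a)=\sum_{x\in P_-}(\bar a-a_x).
\]
We draw $(x,x')\in P_-\times P_+$ with probability $(a_{x'}-a_x)/(|P|Z)$. Item $x$ receives mass $(a_{x'}-\bar a)/(a_{x'}-a_x)$, and $x'$ receives the rest. This measure has mean key exactly $\bar a$, and each item has expected mass $1/|P|$.

To implement a draw, with probability $|P_-|/|P|$ we choose $x$ uniformly and $x'$ proportionally to $a_{x'}-\bar a$. Otherwise, we choose $x'$ uniformly and $x$ proportionally to $\bar a-a_x$. With the stored counts and sums, this takes $O(\log n)$ time. Scaling each measure by $|P|/N$ and adding all of them gives a weighted set $Y$ with at most $6N$ items.

The set $Y$ has the same weight and the same key sum as $X$ in every stratum. Fix $z'\in\{z-s,z+s\}$, and let $\tau$ be the key of rank $n-z'$. Lemma~\ref{lem:pin} applies to both $X$ and $Y$, with $z'$ outliers, $q=\tilde\theta$ and $r=\kappa$. Also, $w_Y$ and $w_X$ agree on $\min\{f^{\tilde\theta},\tau\}$. Hence, for every $\theta\in\B$,
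\[
|f_{z'}(\theta,Y)-f_{z'}(\theta,X)|\le\sup_{g\in\mathcal G}|w_Y(g)-w_X(g)|,
\]
where $\mathcal G=\{\min\{f^\theta,t\}-\min\{f^{\tilde\theta},\tau\}:\theta\in\B,\ |t-\tau|\le\kappa\}$.

This class contains $0$ and is bounded by $\kappa$. For $\rho\le1$, it has a $\rho\kappa$-net of size $(O(1)/\rho)^{d+1}$ in the supremum norm. By Hoeffding's lemma, the process $w_Y(g)-w_X(g)$ has subgaussian increments with parameter $O(n\|g-g'\|_\infty/\sqrt N)$. Dudley's inequality \cite[Theorem~8.1.6]{Ver18} bounds the supremum of such a process, with probability $1-\eta/4$, by a constant times the sum of its entropy integral and $\sqrt{\log(8/\eta)}$ times its diameter. Here this is
\[
O\Big(n\kappa\sqrt{(d+\log(1/\eta))/N}\Big)\le\eps h/4 .
\]
So with probability at least $1-\eta/2$, the set $Y$ preserves both $f_{z-s}$ and $f_{z+s}$ within a factor $1\pm\eps/4$ on $\B$. In particular, it has condition number $2\kappa$. We apply Theorem~\ref{thm:main} to $Y$ with $\eps/2$ and $\eta/2$, and the result is a $(\beta,\eps)$-robust coreset of $X$. These changes alter $Q$, $R$ and $A$, and hence $M$, only by constant factors. \qed

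\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We assume $\gamma<1/4$. Let $a>0$, and let $S_1,\dots,S_k\subseteq X$ be sets with $k+1\le(\kappa/(2a))^d$. By a volume argument, $\B$ contains points $\theta_0,\dots,\theta_k$ at pairwise distances at least $2a$. Define
\begin{equation}\label{eq:inst}
f(\theta,x)=2+\sum_{i\ge1:\,x\in S_i}\big(a-\|\theta-\theta_i\|\big)_+ .
\end{equation}
At most one summand is non-zero at any $\theta$, so the losses are $1$-Lipschitz. Also, $f_{z+s}(\theta,X)\ge2(h-s)\ge h$, so (\ref{eq:kappa}) holds.

\begin{lemma}\label{lem:gadget}
Let $w$ be the weights of a $(\beta,\eps)$-robust coreset $C$ for (\ref{eq:inst}). Then $w(X)-z\ge(1-\gamma)h$. Moreover, if $v_i=|S_i|-z\ge0$, then
\[
\big|(w(S_i)-z)_+-v_i\big|\le4\gamma h/a+\eps v_i+2s .
\]
\end{lemma}
\begin{proof}
All losses at $\theta_0$ equal $2$. So $f_z(\theta_0,C)=2(w(X)-z)_+$ lies in $[2(1-\eps)(h-s),\,2(1+\eps)(h+s)]$. This gives the first claim. The interval has length $4\gamma h$. At $\theta_i$, we have
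\[
f_z(\theta_i,C)=f_z(\theta_0,C)+a(w(S_i)-z)_+,\qquad f_{z\mp s}(\theta_i,X)=2(h\pm s)+a(v_i\pm s)_+ .
\]
Applying Definition~\ref{def:rc} at $\theta_i$ and subtracting $f_z(\theta_0,C)$, we get
\[
(1-\eps)(v_i-s)-4\gamma h/a\le(w(S_i)-z)_+\le(1+\eps)(v_i+s)+4\gamma h/a .\qedhere
\]
\end{proof}

To choose the sets, we use two known results. The first is the reverse Chernoff bound of~\cite{KY15}. If $Y\sim\mathrm{Bin}(k,p)$, where $p,\delta\in(0,\frac12]$ and $\delta^2kp\ge3$, then each of the events $Y\ge(1+\delta)kp$ and $Y\le(1-\delta)kp$ has probability at least $e^{-9\delta^2kp}$. The second is the net theorem of~\cite{BEHW89}. For any finitely supported distribution on $\mathbb R^T$ and any $\delta\in(0,\frac12]$, some $O(\frac T\delta\log\frac1\delta)$ points of its support meet every halfspace of probability at least $\delta$.

\begin{lemma}\label{lem:sets}
Let $1\le T\le n$ be an integer, $u\ge27$ and $0<v\le h/2$. Suppose
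\[
\zeta:=\sqrt{n\min\{z+v,h-v\}\,u/T}\le v/10 .
\]
Then there is a family of $O(Te^{2u})$ sets $S\subseteq X$, each with $|S|-z\in[v/2,3v/2]$, such that every weighting $w$ supported on at most $T/2$ items has $\big|w(S)-|S|\big|\ge\zeta/12$ for some $S$ in the family.
\end{lemma}
\begin{proof}
Split $X$ into $T$ groups of sizes $\lfloor n/T\rfloor$ or $\lceil n/T\rceil$. These sizes lie in $[n/(2T),2n/T]$. Let $S$ contain each group independently with probability $p=(z+v)/n$, and put $\bar p=\min\{p,1-p\}$. Then $\zeta=n\sqrt{\bar pu/T}$. Since $\zeta\le v/10\le n\bar p/10$, we have $T\bar p\ge100u$.

The size $|S|$ has mean $z+v$ and variance at most $2\zeta^2/u$, and each group has at most $\zeta/(5u)$ items. By Bernstein's inequality, $|S|$ is within $5\zeta\le v/2$ of its mean, except with probability at most $2e^{-2u}\le e^{-u}/2$. Let $\mathcal D$ be the distribution of $S$ conditioned on this event.

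Fix $w$. Some $k\ge T/4$ groups have zero weight and a common size. The number $Y$ of these groups that lie in $S$ is $\mathrm{Bin}(k,p)$. Apply the reverse Chernoff bound to $Y$ or $k-Y$, with $\delta^2=u/(9k\bar p)$. It shows that $Y$ deviates from its mean by at least $\frac13\sqrt{k\bar pu}$, in either prescribed direction, with probability at least $e^{-u}$. Conditioned on the choices for all other groups, one of the two directions forces
\[
\big|w(S)-|S|\big|\ge\frac n{2T}\cdot\frac{\sqrt{T\bar pu}}6=\frac\zeta{12}.
\]
So this inequality has probability at least $e^{-u}/2$ under $\mathcal D$. In terms of the indicator vector of the chosen groups, it describes a union of two halfspaces of $\mathbb R^T$. One of them has probability at least $e^{-u}/4$. Since $\mathcal D$ does not depend on $w$, the net theorem gives a single family of $O(Tue^u)=O(Te^{2u})$ sets that works for all $w$.
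\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $r=\kappa M^{-1/d}$, and define $\bar r$ and $L$ by (\ref{eq:Psi}). By Lemma~\ref{lem:fix}, $M\asymp\Psi(r)$. We choose absolute constants in the following order: small $c_1$, small $c_2\le1$, large $K_1$, and small $c\le1/K_1$. The constants hidden in $O(\cdot)$ and $\asymp$ do not depend on them. Note that $K_1\gamma\le1\le t_0$.

\textbf{Case 1: $r\ge K_1\gamma$.} Then $\min\{\bar r,1\}\ge K_1\gamma$. Put
\[
\nu=\min\{1,1/\bar r\},\quad v=\nu h/2,\quad u=27+dL/2,\quad a=c_1\bar r,\quad T=\lfloor c_2M\rfloor\le n .
\]
We have $\Psi(r)=dL\bar r^2(\lambda+\nu)/\gamma^2\ge K_1^2$. So for large $K_1$, we have $T\ge1$ and $T\asymp c_2M$. Moreover, $u\asymp dL$ and
\[
n\min\{z+v,h-v\}\asymp(z+v)(h-v)\asymp h^2(\lambda+\nu).
\]
The quantity $\zeta$ of Lemma~\ref{lem:sets} therefore satisfies
\begin{equation}\label{eq:zeta}
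\zeta\asymp\frac1{\sqrt{c_2}}\cdot\frac{\gamma h}{\bar r},\qquad\text{where}\qquad
\frac{\gamma h}{\bar r}=\frac{2\gamma v}{\min\{\bar r,1\}}\le\frac{2v}{K_1}.
\end{equation}
For large $K_1$, we get $\zeta\le v/10$, and Lemma~\ref{lem:sets} supplies sets $S_1,\dots,S_k$. Their number satisfies
\[
k+1=O(Me^{dL})=O\big((e\kappa/\bar r)^d\big),
\]
which is at most $(\kappa/(2a))^d$ for small $c_1$. So the instance (\ref{eq:inst}) exists.

Let $w$ be the weights of a robust coreset for this instance. Both $\eps v_i$ and $s=\gamma h/t_0$ are at most $\gamma h/\bar r$. Hence the error bound in Lemma~\ref{lem:gadget} is at most $(4/c_1+3)\gamma h/\bar r$. By (\ref{eq:zeta}), this is less than $\zeta/12$ for small $c_2$. Since $\zeta/12<v/2\le v_i$, we must have $w(S_i)>z$. Thus $\big|w(S_i)-|S_i|\big|<\zeta/12$ for every $i$. By Lemma~\ref{lem:sets}, the coreset has more than $T/2\ge cM$ items.

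\textbf{Case 2: $r<K_1\gamma$.} Here we force the coreset to meet many disjoint inlier sets; compare the bound $\Omega(z/(n-z))$ of~\cite{FHY25}. We have
\[
\big(\kappa/(K_1\gamma)\big)^d<M=O(H(r))=O\big(dK_1^2(1+\lambda)\big).
\]
Since $d\le2^d$, for small $c$ this gives $\lfloor n/h\rfloor\ge(1+\lambda)/2\ge(c\kappa/\gamma)^d$. Let $k=\lfloor(c\kappa/\gamma)^d\rfloor$. If $k=0$, the constant loss $2$ proves the theorem, because its coreset cannot be empty.

Otherwise, choose $k$ disjoint groups of $h$ items, let $S_1,\dots,S_k$ be their complements, and take $a=16\gamma$. For $c\le1/64$, we have $k+1\le(\kappa/(2a))^d$, so the instance (\ref{eq:inst}) exists. Now $v_i=0$, and Lemma~\ref{lem:gadget} gives
\[
w(S_i)-z\le h/4+2\gamma h<(1-\gamma)h\le w(X)-z .
\]
So the coreset meets every group, and it has at least $k\ge\frac12(c\kappa/\gamma)^d$ items.
\end{proof}

\end{document}
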